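# ESTIMATION OF EVOLUTIONARY WAVELET SPECTRA AT SCALES LONGER THAN THE SAMPLE

Claude

*Autonomous unpublished manuscript*

Estimators of an evolutionary wavelet spectrum from $T$ observations stop at the scale $\log_2T$. We determine how much further one can go. The process is Gaussian and is built on a known Daubechies wavelet with $N$ vanishing moments. A known finite set of long scales carries constant power, and the rest of the process is dominated, scale by scale, by white noise. We find the minimax risk for the long scales up to constant factors. More than $N$ of them can never be estimated consistently. The number that can be estimated equals $N$ for $N\le3$ and tends to infinity with $N$. Up to that number, $d$ consecutive scales with power of order one can be estimated at a polynomial rate until their length reaches an explicit power $T^{\gamma_d}$, $\gamma_d>1$, and not beyond.

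## 1. Introduction

The wavelet analysis of a time series distributes its variance over time and scale. In the *locally stationary wavelet* (LSW) model of Nason, von Sachs and Kroisandt (2000), this distribution comes from a representation

$$X_t=\sum_{j\ge1}\sum_{k\in\mathbb Z}w_{jk}\,\psi_j(k-t)\,\xi_{jk},\qquad t=0,\dots,T-1,\tag{1.1}$$

where $\psi_j$ is a discrete wavelet of length of order $2^j$ and the $\xi_{jk}$ are orthonormal. The *evolutionary wavelet spectrum* is the function $S_j(z)$ that approximates $w_{jk}^2$ at $z=k/T$.

Van Bellegem and von Sachs (2008) constructed a locally adaptive estimator of $S_j(z)$ for spectra of bounded variation. They prove their results for Haar wavelets and conjecture them for the other Daubechies wavelets. Their corrected periodogram is defined for $j\le\log_2T$, and their Assumption 4 disposes of the remaining scales by requiring their total power to be $O(1/T)$. Later work also stays with the finer scales [see, e.g., McGonigle, Killick and Nunes (2022)], and we know of no consistency result in this literature beyond $\log_2T$. The restriction looks unavoidable, since the sample does not contain one complete wavelet at such a scale.

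In this article, we ask how far the range of scales can be extended by any estimator. Under Assumption 4 it cannot be extended: in white noise, a long scale of power $O(1/T)$ cannot be estimated with vanishing relative error. Once the power is of larger order, a limited extension is possible. We consider Gaussian processes in which a known set of $d$ long scales is added to a background dominated by white noise. For the Daubechies wavelet with $N$ vanishing moments and long scales with power of order one, we prove the following.

- If $d>N$, there is no uniformly consistent estimator, even without background.
- If $N\ge2$, the first two scales beyond the sample have minimax rate $T^{-q/2}$, where $2q$ is the critical integrability exponent of the Fourier transform of the scaling function. The same holds for any fixed number of scales once $N$ is large.
- Consistency persists up to a sharp power of $T$. For $N=2$, one scale can be estimated up to length $T^{3/2}$, two adjacent scales up to about $T^{1.07}$, and three scales never.

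The closest earlier work concerns the amplitude of a rough signal observed in noise. One long Haar scale has the increments of a random walk on the sample, and in white noise this gives the rate $T^{-1/4}$ of Gloter and Jacod (2001). Fractional signals are treated by Gloter and Hoffmann (2007), Sabel and Schmidt-Hieber (2014) and Szymanski and Takabatake (2023). That a bounded window reveals only certain functions of the parameters is familiar from fixed-domain asymptotics [Stein (1999)]. Our problem differs in two ways. For $N\ge2$, the spectral density of a long scale does not follow a power law, and the information lies on an irregular set of frequencies. Moreover, the background is unknown and may be arbitrarily nonstationary. This costs only a constant when $N\ge2$, but a factor $\sqrt{\log T}$ for the first long Haar scale.

Section 2 defines the model. Section 3 gives the lower bound. Section 4 constructs an estimator that attains it and deduces the range of estimable scales. Section 5 concludes with the first three Daubechies wavelets.

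The proofs are given in the appendices. They use the transfer operator from the regularity theory of wavelets [Eirola (1992), Villemoes (1992), Cohen and Daubechies (1996)] and an elementary form of the counting arguments of Lalley (1989). The main technical step is the construction, for $N\ge2$, of rate-optimal quadratic forms that involve only pairs of observations at distance of order $T$.

## 2. Wavelet processes with long scales

**2.1. The wavelet system.** We number the scales by $j=1,2,\dots$, from fine to coarse. For periodic functions, $\int$ denotes the mean over $[-\pi,\pi]$ and $\hat f(\tau)=\int f(\omega)e^{-i\tau\omega}$. The *lags* of $f$ are the $\tau$ with $\hat f(\tau)\neq0$. Put

$$y=y(\omega)=\sin^2\frac\omega2,\qquad P(y)=\sum_{k=0}^{N-1}\binom{N-1+k}{k}y^k,\qquad M(\omega)=(1-y)^NP(y).$$

Then $M(\omega)+M(\omega+\pi)=1$ [Daubechies (1992), Chapter 6], and $1\le P\le4^{N-1}$ on $[0,1]$. Whatever its phase, the real Daubechies wavelet $\psi_j$ has length $(2^j-1)(2N-1)+1$ and squared gain

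$$f_j(\omega)=2^jM(2^{j-1}\omega+\pi)\prod_{i=0}^{j-2}M(2^i\omega).$$

The case $N=1$ is the Haar system. A telescoping sum gives

$$\sum_{j>n}2^{-j}f_j(\omega)=\prod_{i=0}^{n-1}M(2^i\omega)\qquad\text{a.e.}\tag{2.1}$$

In particular, $w_{jk}^2=\sigma^22^{-j}$ produces white noise of variance $\sigma^2$.

**2.2. The process and the risk.** Let $\nu=\lceil\log_2T\rceil$. A scale $j>\nu$ is called *long*.

DEFINITION 1. Let $\mathcal J$ be a set of $d$ long scales, $0<\Theta\le1$ and $\sigma\ge0$. The class $\mathcal P$ consists of the processes (1.1) with independent standard Gaussian $\xi_{jk}$ and

$$w_{jk}^2=\theta_j\mathbb I_{j\in\mathcal J}+b_{jk},\qquad0\le\theta_j\le\Theta,\qquad0\le b_{jk}\le\sigma^22^{-j}.$$

The array $(b_{jk})$ is the *background*. With $|\cdot|$ the Euclidean norm, the minimax relative risk is

$$\mathcal R_T=\inf_{\hat\theta}\,\sup_{\theta,b}\,\Theta^{-1}\,\mathrm E|\hat\theta-\theta|.$$

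Both $\mathcal J$ and $\Theta$ may depend on $T$. Constants in $\lesssim$ and $\asymp$ depend only on $N,d,\sigma$, and we assume throughout that $T\ge T_0(N,d,\sigma)$.

REMARK 1. Every process satisfying Definition 1 and Assumptions 1 and 3 of Van Bellegem and von Sachs (2008) is a background for some $\sigma$. Indeed, their Assumption 1 bounds $S_j(z)f_j$, and $f_j(2^{1-j}\pi)\gtrsim2^j$, so that $S_j(z)=O(2^{-j})$. Their conditions (2.2) and (2.4) transfer this bound to $w_{jk}^2$. Their Definition 1 also lets $w_{jk}^2$ vary in $k$ by at most $O(2^{-j})$, which is why we take $\theta_j$ constant in time.

We depart from their setting in two respects. The long scales are exempt from their Assumptions 1 and 4. Also, $k$ runs over $\mathbb Z$ rather than $\{0,\dots,T-1\}$, so that a long scale has spectral density $\theta_jf_j$.

## 3. A lower bound

**3.1. What the sample retains of the long scales.** Let $Z_t$, $N\le t<T$, be $2^{-N}$ times the $N$th difference of $X_t$. This filter multiplies spectral densities by $y^N$. We write $\mathcal T(f)=(\hat f(s-t))_{N\le s,t<T}$ and define

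$$g_k=y^Nf_{k+1},\qquad r=2\cdot4^{-N}P(y),\qquad R_n(\omega)=\prod_{i=0}^{n-1}r(2^i\omega).$$

Since $y(2\omega)=4y(1-y)$, we have

$$g_{n+k}(\omega)=R_n(\omega)\,g_k(2^n\omega).\tag{3.1}$$

Let $v_k=(\hat g_k(0),\dots,\hat g_k(N-1))'$. As $r$ has degree $N-1$, (3.1) gives $v_k=B^kv_0$, where $B$ is the $N\times N$ matrix defined by

$$(Bv)(a)=\sum_{|b|<N}\hat r(a-2b)\,v(|b|),\qquad0\le a<N.$$

Let $V$ be the $N\times d$ matrix with columns $v_{j-\nu-1}$, $j\in\mathcal J$. For $v\in\mathbb R^N$, put $p_v(\omega)=\sum_{|a|<N}v(|a|)e^{ia\omega}$.

PROPOSITION 1. *The contribution of $\theta$ to the covariance matrix of $Z$ is $\mathcal T(R_\nu\,p_{V\theta}(2^\nu\cdot))$.*

Thus the differenced sample depends on $\theta$ only through the $N$ numbers $V\theta$. Two quantities govern the problem:

$$\Lambda=T\Theta\|V\|,\qquad\kappa=\frac{\|V\|}{\min_{|c|=1}|Vc|}\in[1,\infty],$$

where $\|\cdot\|$ is the spectral norm. The first is a signal-to-noise ratio and the second is a condition number.

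**3.2. The bound.** Let $\varphi$ be the scaling function, so that $|\hat\varphi(\xi)|^2=\prod_{i\ge1}M(2^{-i}\xi)$, and set

$$q=\inf\Big\{s>0:\int_{\mathbb R}|\hat\varphi(\xi)|^{2s}\,d\xi<\infty\Big\}.$$

Lemma A.2 shows that $1/(2N)\le q\le1/2$. Define

$$\varepsilon_T=\begin{cases}T^{-1/2},&\sigma=0,\\ \Lambda^{-q/2},&\sigma>0,\ N\ge2,\\ \Lambda^{-1/4}\sqrt{\log(2+\Lambda)},&\sigma>0,\ N=1.\end{cases}$$

THEOREM 1. *For the class of Definition 1,*

$$\mathcal R_T\gtrsim\min(1,\kappa\,\varepsilon_T).$$

*The bound already holds over the stationary members of $\mathcal P$. If $N\ge2$, it holds with a known white noise as background.*

Since $\kappa=\infty$ when $d>N$, and $\|V\|\lesssim1$, we obtain two obstructions.

COROLLARY 1. *The risk $\mathcal R_T$ is bounded away from zero if $d>N$. The same is true if $\sigma>0$ and $\Theta=O(1/T)$.*

## 4. Rate-optimal estimation

**4.1. The estimation procedure.** We first estimate $V\theta$. Let $h(t)$ be proportional to $h_0(t/T)$ with $\sum_th(t)=1$, where $h_0\ge0$ is a fixed smooth bump supported in $[1/4,3/4]$. For a trigonometric polynomial $U$ with real coefficients and lags in $[-T/8,T/8]$, define

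$$Q(U)=\sum_th(t)Z_t\sum_\tau\hat U(\tau)Z_{t+\tau}.$$

A component of $Z$ with covariance $\mathcal T(f)$ contributes $\int Uf$ to $\mathrm EQ(U)$. Let $\chi$ be smooth and even, with $0\le\chi\le1$, equal to one on $[-1,1]$ and zero outside $[-3/2,3/2]$. Put

$$\alpha=\Theta\sum_{j\in\mathcal J}v_{j-\nu-1}(0).$$

Since $|v_k(a)|\le v_k(0)\le1$, we have $\alpha\asymp\Theta\|V\|$ and $\Lambda\asymp T\alpha\lesssim T$.

Suppose first that $N\ge2$. Let $m_1=\lceil\log_2(64N)\rceil$ and $n=\nu-m-m_1$, where $m\ge3$ is a constant fixed in Appendix B.4. The construction has three steps.

(i) *Weight the frequencies.* Set

$$H_n=\alpha R_n+\sigma^2(y+4^{-n})^N,\qquad\rho_n=\Big(\frac{\alpha R_n}{H_n}\Big)^2,\qquad U^*=\frac{\rho_n}{R_n\,\bar\rho_n},$$

where $\bar\rho_n(\omega)=2^{-n}\sum_{l=0}^{2^n-1}\rho_n(\omega+2\pi l2^{-n})$.

(ii) *Truncate the lags.* Let $\tilde U$ be obtained by multiplying the Fourier coefficients of $U^*$ by $\chi(\tau/2^{n+m-3})$.

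(iii) *Move the lags away from zero.* With the polynomial $\beta$ of Lemma A.1(b), whose lags lie in $[1,3N]$, set

$$U_a(\omega)=\tilde U(\omega)\,e^{ia2^{n+m}\omega}\prod_{l=0}^{m-1}\beta(2^{n+l}\omega),\qquad0\le a<N.$$

The lags of $U_a$ lie in

$$[2^{n+m-1},\,4N2^{n+m}]\subset[2^{\nu-m_1-1},\,T/8].\tag{4.1}$$

Define the matrix $\Gamma$ by $(\Gamma v)(a)=\int U_aR_\nu\,p_v(2^\nu\cdot)$, and put $\hat v=\Gamma^{-1}(Q(U_a))_{a<N}$.

Suppose now that $N=1$. We put $\hat v=2^\nu Q(U)$, with $U=1$ if $\sigma=0$. If $\sigma>0$, let $\tau_0$ be the smallest power of two not below $T/\sqrt\Lambda$, and take

$$\hat U(\tau)=\chi\Big(\frac\tau{4\tau_0}\Big)+\sum_{l:\ 8\tau_0\le2^l\le T/16}\chi\Big(\frac{|\tau|-2^l}{\tau_0}\Big).\tag{4.2}$$

The first term is a flat-top kernel of the kind used for noisy volatility data [Barndorff-Nielsen et al. (2008)]. The other terms cancel the background.

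**4.2. Properties of the estimator.**

PROPOSITION 2. *Suppose that $\sigma=0$ or that $\Lambda$ exceeds a sufficiently large constant. Then $\hat v$ is well defined and, uniformly over $\mathcal P$,*

$$\mathrm E|\hat v-V\theta|\lesssim\Theta\|V\|\,\varepsilon_T.$$

Solving $V\theta=\hat v$ by least squares leads to our main result.

THEOREM 2. *For every $N\ge1$ and the class of Definition 1,*

$$\mathcal R_T\asymp\min(1,\kappa\,\varepsilon_T).$$

REMARK 2. The estimator uses $\mathcal J$, $\Theta$ and $\sigma$, and it exploits the exact fine structure of the wavelet. We make no claim about adaptation or about misspecified wavelets.

**4.3. The range of estimable scales.** Let $D=D(N)\le N$ be the dimension of the span of $v_0,v_1,\dots$. It is the degree of the monic polynomial $\mu$ of least degree with $\mu(B)v_0=0$. List the roots of $\mu$, with multiplicities, so that $|\lambda_1|\ge\dots\ge|\lambda_D|$, and put $a_i=-\log_2|\lambda_i|$. By Lemma A.1(a), $1\le a_i<\infty$.

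COROLLARY 2. *If $d>D$, then $\mathcal R_T\asymp1$ for every $\mathcal J$. Let $d\le D$ and $\mathcal J=\{J+1,\dots,J+d\}$.*

(a) *If $J=\nu$ and $\sigma>0$, then $\mathcal R_T\to0$ if and only if $T\Theta\to\infty$. If, moreover, $N\ge2$, then $\mathcal R_T\asymp\min\{1,(T\Theta)^{-q/2}\}$.*

(b) *Let $\Theta=1$ and $J=\lceil\gamma\log_2T\rceil$ with $\gamma\ge1$. Define*

$$e(\gamma)=\begin{cases}\frac q2\{1-(\gamma-1)a_1\}-(\gamma-1)(a_d-a_1),&\sigma>0,\\[2pt] \frac12-(\gamma-1)(a_d-a_1),&\sigma=0.\end{cases}$$

*Then $\mathcal R_T=T^{-e(\gamma)+o(1)}$ if $e(\gamma)>0$, and $\mathcal R_T$ is bounded away from zero if $e(\gamma)<0$. For $\sigma>0$, the threshold is*

$$\gamma_d=1+\frac1{a_1+2(a_d-a_1)/q}.$$

Part (a) shows that the order $1/T$ in Assumption 4 of Van Bellegem and von Sachs (2008) is exactly the level above which the first long scales become estimable. It remains to evaluate $D$.

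PROPOSITION 3. *We have $D(N)=N$ for $N\le3$, $D(N)\ge2$ for all $N\ge2$, and $D(N)\to\infty$ as $N\to\infty$.*

For any given $N$, $D(N)$ is the rank of the rational matrix $(v_0,\dots,v_{N-1})$. We expect that it always equals $N$, but we have not proved this. None of our results depends on it.

## 5. Examples

We take $\Theta=1$, and $\sigma>0$ unless stated otherwise. The eigenvalues are computed in Appendix B.6.

For Haar wavelets, $\lambda_1=1/2$ and $q=1/2$. A single long scale $j$ has $\Lambda\asymp T^22^{-j}$, so it can be estimated consistently if and only if $2^j=o(T^2)$. Two long scales cannot be separated.

For $N=2$, the roots are $1/4$ and $-1/16$, and $0.322<q\le1/3$ (see the end of Appendix A). The first two long scales are therefore estimated at a rate between $T^{-1/6}$ and $T^{-0.161}$. The thresholds are $\gamma_1=3/2$ and $\gamma_2=1+q/(2q+4)\in(1.069,1.072)$. Without background, the threshold for two scales rises to $5/4$.

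For $N=3$, the roots are $9/64$, $-1/16$ and $3/256$, and $\gamma_1\approx1.353$. Without background, the thresholds for two and three scales are about $1.427$ and $1.139$.

## APPENDIX A: PROPERTIES OF THE WAVELET FILTERS

Define the transfer operator $L$ by $(Lu)(2\omega)=\frac12\{(ru)(\omega)+(ru)(\omega+\pi)\}$. Then $L\{u\cdot g(2\cdot)\}=g\,Lu$ and

$$(L^nu)(2^n\omega)=2^{-n}\sum_{l=0}^{2^n-1}(R_nu)(\omega+2\pi l2^{-n}),\qquad\int uR_n\,g(2^n\cdot)=\int g\,L^nu.\tag{A.1}$$

The operator $L$ preserves the polynomials in $y$ of degree less than $N$. On this space, it is adjoint to $B$ for the nondegenerate pairing $(u,v)\mapsto\int up_v$.

LEMMA A.1. (a) *$B$ is invertible and its spectral radius is at most $1/2$.*

(b) *If $N\ge2$, there is a trigonometric polynomial $\beta$ with real coefficients, lags in $[1,3N]$ and $L\beta=1$.*

(c) *For every nonnegative trigonometric polynomial $u$ of degree less than $N$ and every $k\ge0$, $\int ug_k\gtrsim v_k(0)\int u$.*

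PROOF. (a) The norm of $L$ on bounded functions is at most $\max r\le1/2$. The identity $(1-y)^NP(y)+y^NP(1-y)=1$ shows that $P(y)$ and $P(1-y)$ are coprime. If $Lu=0$ and $\deg u<N$, then $P(y)u(y)=-P(1-y)u(1-y)$, so that $u=cP(1-y)$. Substituting back gives $c=0$.

(b) Write $r=z^{1-N}A(z)$, where $z=e^{i\omega}$ and $A$ is a real polynomial of degree $2N-2$ with $A(0)\ne0$. By the same identity, $A(z)$ and $A(-z)$ are coprime. Bézout's identity, symmetrized under $z\mapsto-z$, gives a real polynomial $C$ of degree less than $2N-2$ with $A(z)C(z)+A(-z)C(-z)=2$. Take $\beta=z^{N-1}C(z)$. Its lags are at least $N-1\ge1$.

(c) Fix $m_0$ with $2^{m_0}\ge N$. The average of $u$ over $2^{m_0}$ equidistant points is $\int u$, so that $L^{m_0}u\ge(\min r)^{m_0}\int u$. For $k\ge m_0$, (3.1) and (A.1) give

$$\int ug_k=\int g_{k-m_0}L^{m_0}u\gtrsim v_{k-m_0}(0)\int u\ge v_k(0)\int u.$$

For each $k<m_0$, the claim follows by compactness, since $g_k>0$ almost everywhere. $\square$

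The next lemma counts the frequencies at which a long scale rises above the noise. Write $P_*(\omega)=P(y(\omega))$ and

$$F(\xi)=|\xi|^{-2N}\prod_{i\ge1}P_*(2^{-i}\xi),\qquad\text{so that}\qquad|\hat\varphi(\xi)|^2=\{2\sin(\xi/2)\}^{2N}F(\xi).$$

LEMMA A.2. *We have $1/(2N)\le q\le1/2$. For $x\ge1$, the set $\{F\ge1/x\}$ has Lebesgue measure $\asymp x^q$ and is contained in $\{|\xi|\lesssim\sqrt x\}$.*

PROOF. Consider the binary tree of pairs $(\ell,k)$, $0\le k<2^\ell$, in which $(\ell,k)$ has the children $(\ell+1,k)$ and $(\ell+1,k+2^\ell)$. Give each node the weight

$$W(\ell,k)=\prod_{i=1}^\ell4^{-N}P_*(2\pi k2^{-i}).$$

Passing to a child multiplies the weight by a factor in $[4^{-N},1/4]$. Since $\log P_*$ is periodic, Lipschitz and zero at the origin,

$$W(\ell+\ell',k+2^\ell k')\asymp W(\ell,k)\,W(\ell',k'),\tag{A.2}$$

$$F(\xi)\asymp W(\ell,k)\quad\text{for }2^\ell+k\le|\xi|/2\pi<2^\ell+k+1.\tag{A.3}$$

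Let $\Pi_\ell(s)=\sum_kW(\ell,k)^s$ for $0\le s\le1$. By (A.2), $\Pi_{\ell+\ell'}\asymp\Pi_\ell\Pi_{\ell'}$. Fekete's lemma, applied in both directions, gives $\Pi_\ell(s)\asymp2^{\ell\,\mathsf p(s)}$ for some function $\mathsf p$. We have $\mathsf p(0)=1$, and the difference quotients of $\mathsf p$ lie in $[-2N,-2]$. Hence $\mathsf p$ has a unique zero, which lies in $[1/(2N),1/2]$. By (A.3), $|\hat\varphi|^{2s}$ is integrable if and only if $\sum_\ell\Pi_\ell(s)<\infty$. This zero is therefore $q$.

The nodes of weight at least $1/x$ form a finite subtree. Let $\partial$ be the set of their children outside this subtree. It has one more element than the subtree, and $W\asymp1/x$ on $\partial$. For large $\ell'$, every node at level $\ell'$ has exactly one ancestor in $\partial$. Thus, by (A.2),

$$1\asymp\Pi_{\ell'}(q)\asymp\sum_{(\ell,k)\in\partial}W(\ell,k)^q\,\Pi_{\ell'-\ell}(q)\asymp x^{-q}\,\#\partial.$$

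The first assertion on $\{F\ge1/x\}$ follows from (A.3) and from $F\ge1$ on $[-1,1]$. The second follows from $W(\ell,k)\le4^{-\ell}$. $\square$

The Lipschitz bound also gives $\Pi_\ell(s)\asymp2^\ell\int(2^{-\ell}R_\ell)^s$. For $N=2$, we have $P_*=2-\cos\omega$ and $L1=1/4$, so that $\int R_\ell=4^{-\ell}$. Jensen's inequality, used in both directions, yields

$$1-s\Big(4-\log_2\frac{2+\sqrt3}2\Big)\le\mathsf p(s)\le1-3s,$$

and hence $0.322<q\le1/3$.

## APPENDIX B: PROOFS

We write $\|\cdot\|_2$ for the Frobenius norm and order symmetric matrices as quadratic forms. The covariance matrix of (1.1) is linear and increasing in the array $(w_{jk}^2)$. For any matrix $\Omega$, the quantity $\|\Sigma^{1/2}\Omega\Sigma^{1/2}\|_2^2=\operatorname{tr}(\Omega\Sigma\Omega'\Sigma)$ is increasing in $\Sigma\ge0$.

**B.1. Proof of Proposition 1.** By (3.1), scale $j$ contributes

$$\theta_j\sum_b\hat R_\nu(\tau-2^\nu b)\,\hat g_{j-\nu-1}(b)$$

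to the covariance of $Z$ at lag $\tau$. The degree of $R_\nu$ is $(N-1)(2^\nu-1)$ and $|\tau|<2^\nu$. Only terms with $|b|<N$ can therefore be nonzero. $\square$

**B.2. Preliminary results.** Put

$$H=\alpha R_\nu+\sigma^2y^N,\qquad I=T\int\Big(\frac{\alpha R_\nu}H\Big)^2.$$

LEMMA B.1. *If $\sigma=0$, then $I=T$. If $\sigma>0$, then $I\asymp\Lambda^q$ for $\Lambda\ge1$ and $I\lesssim1$ for $\Lambda\le1$.*

PROOF. Let $\sigma>0$. For $|\omega|\le\pi$, we have $R_\nu(\omega)/y^N\asymp TF(2^\nu\omega)$. Hence

$$I\asymp\int_{|\xi|\le\pi2^\nu}\min\{1,\Lambda F(\xi)\}^2\,d\xi.$$

For $\Lambda\ge1$, Lemma A.2 bounds this by a multiple of $\sum_{k\ge0}4^{-k}(2^k\Lambda)^q\lesssim\Lambda^q$. Since $\Lambda\lesssim T$, the set $\{F\ge1/\Lambda\}$ lies in the domain of integration, which gives the lower bound. The case $\Lambda\le1$ follows by monotonicity. $\square$

The next inequality is obtained by averaging circulant embeddings.

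LEMMA B.2. *If $G>0$ and $\Delta$ are real trigonometric polynomials of degree at most $K$, then*

$$\|\mathcal T(G)^{-1/2}\mathcal T(\Delta)\mathcal T(G)^{-1/2}\|_2^2\le(T+K)\int(\Delta/G)^2.$$

PROOF. Let $\omega_l=x+2\pi l/(T+K)$, $0\le l<T+K$, and let $\Phi$ have the entries $(T+K)^{-1/2}e^{it\omega_l}$. Quadrature on this grid is exact for degrees below $T+K$. Therefore $\mathcal T(f)=\Phi^*\operatorname{diag}\{f(\omega_l)\}\Phi$ for $f=G$ and $f=\Delta$.

The matrix $O=\operatorname{diag}\{G(\omega_l)\}^{1/2}\Phi\,\mathcal T(G)^{-1/2}$ is an isometry, and the matrix in the statement equals $O^*\operatorname{diag}\{(\Delta/G)(\omega_l)\}O$. Its squared norm is at most $\sum_l(\Delta/G)^2(\omega_l)$. Now average over $x$. $\square$

Let $\mathrm P_0$ be the member of $\mathcal P$ with $\theta_j^0=\Theta/2$ and $b_{jk}=\sigma^22^{-j-1}$. Its background is white noise.

LEMMA B.3. *Let $\mathrm P_1\in\mathcal P$ have parameter $\theta^1$. Suppose that each of its squared amplitudes lies between $1/2$ and $3/2$ times that of $\mathrm P_0$. Suppose also that $\operatorname{Cov}_1Z-\operatorname{Cov}_0Z=\mathcal T(\Delta)$, where $\Delta$ has degree $\lesssim T$ and $T\int(\Delta/H)^2\lesssim1$. Then $\mathcal R_T\gtrsim|\theta^1-\theta^0|/\Theta$.*

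PROOF. We first show that

$$\operatorname{Cov}_0Z\gtrsim\mathcal T(H).\tag{B.1}$$

For a vector $x$, the function $u=L^\nu|\sum_tx_te^{it\omega}|^2$ is nonnegative. Its degree is less than $N$, by the count in B.1. By (A.1) and Lemma A.1(c),

$$x'\mathcal T(g_{\nu+k})x=\int ug_k\gtrsim v_k(0)\int u=v_k(0)\,x'\mathcal T(R_\nu)x.$$

Summing over $\mathcal J$ and adding the white noise gives (B.1).

Let $\Sigma_0,\Sigma_1$ be the covariance matrices of $X$, and let $E=\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$. The condition on the amplitudes gives $\|E\|\le1/2$. The Kullback–Leibler divergence $\mathrm{KL}(\mathrm P_1,\mathrm P_0)$ is then at most $\|E\|_2^2/2$.

The corresponding matrix $E_Z$ for $Z$ is a compression of $E$ to a subspace of codimension $N$. Hence

$$\|E\|_2^2\le\|E_Z\|_2^2+2N\|E\|^2\lesssim1,$$

by (B.1) and Lemma B.2. Finally, for any estimator,

$$\mathrm E_0|\hat\theta-\theta^0|+\mathrm E_1|\hat\theta-\theta^1|\ge|\theta^1-\theta^0|\int\min(d\mathrm P_0,d\mathrm P_1),$$

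and the last integral is at least $\frac12e^{-\mathrm{KL}(\mathrm P_1,\mathrm P_0)}$ [Tsybakov (2009), Lemma 2.6]. $\square$

**B.3. Proof of Theorem 1.** Choose a unit vector $c$ with $|Vc|=\|V\|/\kappa$. Keep the background of $\mathrm P_0$ and set

$$\theta^1=\theta^0+\delta\Theta c,\qquad\delta=\tfrac14\min(1,\kappa I^{-1/2}).$$

By Proposition 1, we may take $\Delta=\delta\Theta R_\nu\,p_{Vc}(2^\nu\cdot)$. Then $|\Delta|\lesssim\delta\alpha R_\nu/\kappa$, so that $T\int(\Delta/H)^2\lesssim\delta^2I/\kappa^2\lesssim1$. Lemma B.3 gives $\mathcal R_T\gtrsim\delta$. By Lemma B.1, this proves the theorem, except when $N=d=1$, $\sigma>0$ and $\Lambda$ is large.

In that case, we hide the change in $\theta$ behind changes in many background scales. Let $\mathcal J=\{j\}$ and $\tau_0=2^{l_0}$. For Haar wavelets,

$$yf_l=2^{-l-1}(3-4\cos2^{l-1}\omega+\cos2^l\omega),\qquad H=\eta+\sigma^2y\asymp\eta(1+\tau_0^2y),$$

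where $\eta=\alpha2^{-\nu}=3\Theta2^{-j-1}\asymp\tau_0^{-2}$.

Put $K=\lfloor\frac1{10}\log_2\Lambda\rfloor$ and $\delta=K^{1/2}\Lambda^{-1/4}$. Increase $\theta_j^0$ by $\delta\Theta$. For $l_0<l\le l_0+K$ and all $k$, decrease $b_{lk}$ by $\delta\Theta2^{l-j}/K$. All relative changes are $\lesssim\delta4^K$, which tends to zero as $\Lambda\to\infty$. The new process thus lies in $\mathcal P$ and satisfies the amplitude condition of Lemma B.3.

The constant terms cancel, and the cosines of scale $j$ do not enter $\mathcal T$. We may therefore take

$$\Delta=\frac{\delta\eta}{3K}\sum_{l=l_0+1}^{l_0+K}(4\cos2^{l-1}\omega-\cos2^l\omega),$$

which has degree $\lesssim T$. The sum has $O(K)$ bounded Fourier coefficients, located at multiples of $\tau_0$. The function $(1+\tau_0^2y)^{-1}$ is a multiple of a Poisson kernel, with coefficients $O(\tau_0^{-1}e^{-c_0|\tau|/\tau_0})$ for an absolute $c_0>0$, and it dominates its own square. Consequently,

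$$T\int(\Delta/H)^2\lesssim\frac{T\delta^2}{K^2}\cdot\frac K{\tau_0}\asymp\frac{\delta^2\sqrt\Lambda}K=1.$$

Lemma B.3 gives $\mathcal R_T\gtrsim\delta\asymp\varepsilon_T$. $\square$

**B.4. Proofs of Proposition 2 and Theorem 2.** Call a positive smooth periodic function $G$ *$n$-regular* if, for all $s\ge1$ and all real $\omega,x$,

$$|G^{(s)}(\omega)|\le C_s2^{ns}G(\omega),\qquad G(\omega+x)\le C(1+2^n|x|)^CG(\omega),$$

where $C$ depends only on $N$, and $C_s$ only on $N$ and $s$. Up to a change of constants, this property is preserved by products, reciprocals, positive linear combinations and averages of translates.

The function $y+4^{-n}$ is $n$-regular. So is $R_n$, because $|(\log R_n)^{(s)}|\le C_s2^{ns}$ and

$$|\log R_n(\omega+x)-\log R_n(\omega)|\lesssim\sum_{i<n}\min(1,2^i|x|)\lesssim1+\log(1+2^n|x|).$$

It follows that $H_n$, $\rho_n$, $\bar\rho_n$ and $U^*$ are $n$-regular, and that $\bar\rho_n\asymp\int\rho_n$.

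LEMMA B.4. *Let $G$ be even and $n$-regular with $n\le\nu$. If $Z$ is centered Gaussian with covariance at most $\mathcal T(G)$, then*

$$\operatorname{Var}Q(U)\lesssim T^{-1}\int|U|^2G^2,\qquad|\mathrm EQ(U)|\lesssim\int|U|\,G.$$

PROOF. The function $\tilde h(x)=\sum_th(t)e^{itx}$ is $O\{(1+T|x|)^{-s}\}$ on $[-\pi,\pi]$ for every $s$. By regularity, integration in $x$ gives

$$\int|\tilde h(\omega-x)|^2G(x)\lesssim G(\omega)/T.\tag{B.2}$$

Write $Q(U)=Z'\Omega Z$ with $\Omega_{ts}=h(t)\hat U(s-t)$. Then

$$\operatorname{Var}Q(U)\le2\operatorname{tr}\{\Omega\mathcal T(G)\Omega'\mathcal T(G)\}=2\iint|U(\omega)|^2|\tilde h(\omega-x)|^2G(\omega)G(x),$$

and (B.2) gives the first bound.

Let $h_1(t)$ be a fixed smooth function of $t/T$, equal to one on $[T/8,7T/8]$ and zero outside $[T/16,15T/16]$. With $d_h(\omega)=\sum_th(t)Z_te^{it\omega}$, we have $Q(U)=\int Ud_h\overline{d_{h_1}}$. By (B.2) and its analogue for $h_1/T$, $\mathrm E|d_h|^2\lesssim G/T$ and $\mathrm E|d_{h_1}|^2\lesssim TG$. The second bound follows from the Cauchy–Schwarz inequality. $\square$

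PROOF OF PROPOSITION 2. We first let $N\ge2$.

*Choice of $m$.* By (A.1), $L^nU^*=1$. Moreover,

$$\tilde U(\omega)=\int_{\mathbb R}U^*(\omega-x2^{3-n-m})\,\check\chi(x)\,dx,$$

where the inverse Fourier transform $\check\chi$ is a Schwartz function with integral one and vanishing higher moments. Taylor's formula and regularity give $|\tilde U-U^*|\le C_s2^{-ms}U^*$ for every $s$, with $C_s$ independent of $m$. Since $L$ is positive, $|L^n\tilde U-1|\le C_s2^{-ms}$.

Let $\beta_m=\prod_{l<m}\beta(2^l\cdot)$. Then $L^m\beta_m=1$ and $|\beta_m|\le C^m$. Hence

$$L^{n+m}U_a=e^{ia\omega}L^m(\beta_m\,L^n\tilde U)=e^{ia\omega}+O(C_sC^m2^{-ms}).$$

Applying $L^{m_1}$ and integrating against $p_v$, we get $\Gamma=B^{m_1}+O(C_sC^m2^{-ms})$. The matrix $B^{m_1}$ is invertible and does not depend on $m$. Choose $s$ with $2^s>C$, and then fix $m=m(N)$ so large that $\|\Gamma^{-1}\|\le2\|B^{-m_1}\|$.

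With $m$ fixed, $R_n\asymp R_\nu$ and $|U_a|\lesssim U^*$. We also have $H_n\asymp H$. This is clear if $\sigma=0$, and otherwise it follows from $\alpha R_\nu\gtrsim\Lambda4^{-N\nu}$. Thus $\bar\rho_n\asymp I/T$.

*Variance.* By Proposition 1, (2.1) and $|p_{V\theta}|\lesssim\alpha$, the covariance of $Z$ is at most a multiple of $\mathcal T(H_n)$. Lemma B.4 gives

$$\operatorname{Var}Q(U_a)\lesssim\frac1T\int(U^*H_n)^2=\frac{\alpha^2}T\int\frac{\rho_n}{\bar\rho_n^2}\asymp\frac{\alpha^2}I.$$

*Expectation.* The parameter $\theta$ contributes exactly $(\Gamma V\theta)(a)$. Let $n_0$ be the largest integer with $3N2^{n_0}\le2^{\nu-m_1-1}$. A differenced wavelet at a scale $l\le n_0$ has length at most $3N2^{n_0}$. By (4.1), these scales contribute nothing, whatever their amplitudes.

By (2.1), the rest of the differenced background has covariance at most $\mathcal T(G)$, where

$$G=\sigma^2y^N\prod_{i<n_0}M(2^i\cdot)=\sigma^22^{-n_0}R_{n_0}\,y(2^{n_0}\cdot)^N\lesssim\sigma^2R_n/T.$$

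Since $\int U^*R_n=1$, Lemma B.4, applied with a multiple of $R_n$, bounds its contribution by a multiple of $\sigma^2/T$. For $\sigma>0$, this is $\asymp\alpha/\Lambda\lesssim\alpha/\sqrt I$. We conclude that $\mathrm E|\hat v-V\theta|\lesssim\alpha/\sqrt I$, and Lemma B.1 gives the claim.

*Haar wavelets.* The long scales contribute to $Z$ a white noise of variance $2^{-\nu}V\theta\le\eta:=\alpha2^{-\nu}$. This settles the case $\sigma=0$.

Let $\sigma>0$. For large $\Lambda$, the bumps in (4.2) are disjoint and lie in $[-T/8,T/8]$, and there are $O(\log\Lambda)$ of them. Let $\nabla^2$ denote the second difference. Lemma B.4 with $G=H_\nu\asymp\eta(1+\tau_0^2y)$ and Parseval's identity give

$$\operatorname{Var}Q(U)\lesssim\frac{\eta^2}T\sum_\tau\big\{\hat U(\tau)^2+\tau_0^4(\nabla^2\hat U)(\tau)^2\big\}\lesssim\frac{\eta^2\tau_0\log\Lambda}T\asymp\eta^2\varepsilon_T^2.$$

Up to sign, a differenced wavelet $\zeta$ at scale $l$ takes the values $2^{-l/2-1}(1,-2,1)$ at three points spaced $2^{l-1}$ apart. Its contribution to the expectation is

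$$b_{lk}\sum_th(t)\zeta_t\sum_s\hat U(s-t)\zeta_s.$$

If $2^l\le T/16$, then $\hat U=1$ at $0$, $\pm2^{l-1}$ and $\pm2^l$, so the inner sum vanishes whenever $\zeta_t\neq0$. For the other scales, the sum over $k$ is $O(4^{-l})$. The total bias is $O(T^{-2})=O(\eta/\Lambda)$. Multiplying by $2^\nu$ completes the proof. $\square$

PROOF OF THEOREM 2. The lower bound is Theorem 1. The estimator $\hat\theta=0$ gives $\mathcal R_T\lesssim1$. This suffices if $\kappa=\infty$, or if $\sigma>0$ and $\Lambda$ is bounded. Otherwise, $\hat\theta=(V'V)^{-1}V'\hat v$ satisfies $|\hat\theta-\theta|\le\kappa|\hat v-V\theta|/\|V\|$, and Proposition 2 applies. $\square$

**B.5. Proof of Corollary 2.** If $d>D$, then $\kappa=\infty$. If $d\le D$ and $J=\nu$, then $V=(v_0,\dots,v_{d-1})$ is a fixed injective matrix, which gives (a).

For (b), let $K=J-\nu$ and identify $c\in\mathbb R^d$ with a polynomial of degree less than $d$. Then $Vc=B^Kc(B)v_0$. For a root $\lambda$ of $\mu$, let $[c]_\lambda$ be the vector of derivatives of $c$ at $\lambda$ of orders below the multiplicity of $\lambda$. The span of the $v_k$ is isomorphic to $\mathbb R[x]/(\mu)$, so that

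$$|Vc|\asymp\max_\lambda|[x^Kc]_\lambda|.$$

By Leibniz's rule, applied to $x^K$ and to $x^{-K}$, this equals $\max_\lambda|\lambda|^K|[c]_\lambda|$ up to factors polynomial in $K+1$.

The roots with $|\lambda|\ge|\lambda_d|$ have total multiplicity at least $d$. Over these roots, $\max|[c]_\lambda|\gtrsim|c|$. Conversely, the real polynomial $\prod_{|\lambda_i|>|\lambda_d|}(x-\lambda_i)$ has degree less than $d$ and cancels all larger roots. Therefore, up to polynomial factors,

$$\min_{|c|=1}|Vc|=2^{-Ka_d},\qquad\|V\|=2^{-Ka_1}.$$

Insert $K=(\gamma-1)\log_2T+O(1)$ into Theorem 2. $\square$

**B.6. Proof of Proposition 3.** Let $u_k=B^ku_0$ be the vector of the first $N$ Fourier coefficients of $R_k\,y(2^k\cdot)^N$. Since $g_0=2y^N-r\,y(2\cdot)^N$, we have $v_0=(2-B)u_0$. By Lemma A.1(a), $2-B$ is invertible, so $D$ is also the dimension of the span of the $u_k$.

Write $y_i=y(2^i\omega)$, and let $\pi_k$ be the probability measure on $[0,\pi]$ with density proportional to $y_k^N\prod_{i<k}P(y_i)$. Then $u_k$ is proportional to $(\int\cos a\omega\,d\pi_k)_{a<N}$.

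*Two scales.* Under $\pi_0$, the mean of $y$ is $(2N+1)/(2N+2)$. Under $\pi_1$, $y$ is a mixture of beta variables with means $(N+k+\frac12)/(2N+k+1)<2/3$, $k<N$. Thus $D\ge2$ for $N\ge2$.

*Small $N$.* For $N=1$, $L1=1/2$. For $N=2$, the operator $16L$ maps $1,y$ to $4,\ 3-y$. For $N=3$, the operator $64L$ maps $1,y,y^2$ to

$$11-3y,\qquad10-6y,\qquad10-\tfrac{35}4y+\tfrac34y^2.$$

Its eigenvalues are $9,-4,3/4$, with eigenvectors $5-y$, $2-3y$ and $320-955y+627y^2$. Under $\pi_0$, the first two moments of $y$ are $7/8$ and $63/80$, so none of these eigenvectors has mean zero. Hence $u_0$ has a nonzero component in each eigenspace of $B$, and $D=3$.

*Large $N$.* Stirling's formula, applied to the largest term of $P$, shows that $P^{1/N}/3$ converges to

$$p(y)=\frac1{3(1-y)}\quad(y\le\tfrac12),\qquad p(y)=\frac{4y}3\quad(y\ge\tfrac12).$$

The convergence is uniform, since the functions are monotone and the limit is continuous. We claim that $\phi_k=y_k\prod_{i<k}p(y_i)$ has a unique maximizer $\omega_k$ in $[0,\pi]$, and that the $\omega_k$ are distinct. Given the claim, $\pi_k$ converges to the point mass at $\omega_k$ as $N\to\infty$. The matrix $(\cos a\omega_k)_{a,k<d}$ is invertible, so $D\ge d$ for all large $N$.

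To prove the claim, we group factors as in Cohen and Conze (1992) and Daubechies (1992), Section 7.1. Pair each $y_i>3/4$, $i<k$, with its successor $y_{i+1}=4y_i(1-y_i)<3/4$, and leave the other factors single. Each group is at most one. A group containing some $y_i\le1/2$ with $i<k$ is below $0.76$: if single, it is at most $2/3$, and if paired, it equals $4y/\{9(2y-1)^2\}$ with $y\ge(2+\sqrt2)/4$.

On the other hand, for $k\ge1$, take $y_{k-1}=2/3$ and choose all earlier $y_i$ in $[1/2,1]$. Going backward, they lie alternately in $[3/4,8/9]$ and $[2/3,3/4]$. Since $p(y)p\{4y(1-y)\}=\frac{64}9y^2(1-y)\ge1$ on $[2/3,3/4]$, their factors have product at least one. This gives $\phi_k\ge64/81>0.76$.

Every maximizer therefore has $y_i>1/2$ for all $i<k$. Write $y_k=\sin^2(\pi/3+t)$ with $-\pi/3<t\le\pi/6$. Then

$$y_{k-i}=\sin^2\{\pi/3+(-\tfrac12)^it\},\qquad0\le i\le k,$$

and $\phi_k$ is proportional to the product of these numbers. It is strictly log-concave in $t$, so it has a unique maximizer $t_k$.

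The derivative of $\frac12\log\phi_k$ at $t=0$ is $3^{-1/2}\sum_{i\le k}(-\frac12)^i\ge1/(2\sqrt3)$. On $[0,\pi/24]$, all the $y_i$ exceed $2/3$, so the second derivative is at least $-2$. As $1/(2\sqrt3)>\pi/12$, we get $\pi/24<t_k\le\pi/6$.

Finally, $\omega_k=2\pi/3+2(-\frac12)^kt_k$. An equality $\omega_k=\omega_l$ with $l>k$ would force $t_l/t_k=(-2)^{l-k}$, which these bounds exclude. $\square$
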